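\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\dist}{dist}

\title{The support of distributions with given marginals\\ and maximal Gini mean difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the geometry of the distribution on $\R^n$ that maximizes the generalized Gini mean difference $\E\|X-Y\|^\beta$, $0<\beta<2$, when the marginals are prescribed. For arbitrary marginals with finite moments of order $\beta$ and every $n\ge 8-2\beta$, its support has Hausdorff dimension at most $n-1$, and this bound is sharp. For uniform marginals and large $n$ the support is much thinner. The centred coordinates of each of its points form an equal-weight quadrature rule for even polynomials of degree up to $c\sqrt n$, with error at most $n^{-c\sqrt n}$, and the order of this degree is best possible. If $\beta>1$, the support has dimension at most $n-c\sqrt n$. If $\beta\le1$, the same holds after removing a set of probability at most $n^{-c\sqrt n}$. Here $c>0$ depends only on $\beta$.
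\end{abstract}

\section{Introduction}

The quantity $\E\|X-Y\|^\beta$, where $X$ and $Y$ are independent copies of a random vector in $\R^n$ and $0<\beta<2$, is a basic measure of multivariate spread. For $\beta=1$ it is the Gini mean difference of \citet{KM}. It also underlies the energy score \citep{GR} and the energy distance \citep{SR}. When only the marginals are known, one would like to know which dependence structure makes it largest.

The explicit answers known to us are spherical. For $\beta=1$, \citet{BM} identify the spherical copula as the best bivariate copula, and the uniform distribution on a sphere plays the same role for $n=3$. Spherical copulas do not exist for $n\ge4$ \citep{PW}. \citet{BMO} construct $L_p$-norm spherical copulas for all $p\ge n-1$, and conjecture that they solve the bivariate problem for general $\beta$. If the marginal constraints are replaced by a quadratic penalty, the optimal distribution fills a ball or a sphere in every dimension; see \citet{FM} and the references there. For such unconstrained problems, \citet{BCLR} give lower bounds on the dimension of the support. We know of no published result on the support of the optimal copula for $n\ge4$.

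All these examples have supports of dimension $n$ or $n-1$. We show that dimension $n$ is impossible once $n\ge8-2\beta$, for any marginals with finite moments of order $\beta$. For the classical Gini mean difference this covers every $n\ge6$, and Gaussian as well as uniform marginals.

For copulas in high dimension, the spherical picture breaks down much further. The optimal copula does not single out one $L_p$-norm. On its whole support, the even power sums of the centred coordinates are almost constant up to degree $c\sqrt n$, and no copula achieves a larger order. From this approximate statement we deduce an exact one: for $\beta>1$ and large $n$, the support has Hausdorff codimension at least $c\sqrt n$. For $\beta\le1$ we obtain this outside a set of probability at most $n^{-c\sqrt n}$. We do not give a formula for the maximizer, and we do not address the bivariate conjecture.

Section~\ref{S2} collects optimality conditions, and Section~\ref{S3} treats arbitrary marginals. Section~\ref{S4} contains the main analytic step for copulas. The quadrature property is proved in Section~\ref{S5} and the dimension bound in Section~\ref{S6}.

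\section{Optimality conditions and tangent cones}\label{S2}

Fix $\beta\in(0,2)$. We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm, and $\dim$ for Hausdorff dimension. Let $\mathcal F$ be the set of distributions on $\R^n$ with given univariate marginals, which have finite absolute moments of order $\beta$. Put
\[
V_\nu(x)=\int\|x-y\|^\beta\dd\nu(y),\qquad S(\mu,\nu)=\int V_\nu\dd\mu .
\]
The form $-S$ is an inner product on signed measures with total mass zero and finite moments of order $\beta$ \citep{SR}. With the energy distance $\mathcal E(\mu,\nu)=-S(\mu-\nu,\mu-\nu)$ we have
\begin{equation}\label{quad}
S(\mu,\mu)=S(\nu,\nu)+2\int V_\nu\dd(\mu-\nu)-\mathcal E(\mu,\nu).
\end{equation}
The set $\mathcal F$ is convex and weakly compact. On it, $S(\mu,\mu)$ is strictly concave, and continuous by uniform integrability. Hence there is a unique maximizer. \emph{From now on $\mu$ denotes this maximizer and $V=V_\mu$.}

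For $I\subset\{1,\dots,n\}$, let $z_I$ be the vector obtained from $z$ by setting the coordinates outside $I$ to zero.

\begin{lemma}\label{opt}
a) We have $\int V\dd\mu'\le\int V\dd\mu$ for all $\mu'\in\mathcal F$.\\
b) If $x$ and $x+z$ belong to $\supp\mu$, then for every $I$
\begin{equation}\label{swap}
V(x+z)+V(x)-V(x+z_I)-V(x+z_{I^c})\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
For a), differentiate along the segment from $\mu$ to $\mu'$. If b) failed, we could take equal small masses near $x$ and $x+z$, pair them, and exchange their coordinates in $I$. This preserves the marginals and, as $V$ is continuous, contradicts a).
\end{proof}

The function $V$ need not be smooth, but it has pointwise expansions.

\begin{lemma}\label{taylor}
Let $m\ge2$ be an integer and $\int\|x-y\|^{\beta-m}\dd\mu(y)<\infty$. Then $V(x+z)$ has a Taylor expansion of order $m$ with remainder $o(\|z\|^m)$. Its coefficients are obtained by differentiating under the integral.
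\end{lemma}

\begin{proof}
For $w\ne0$, the remainder in the expansion of $\|w+z\|^\beta$ is at most a constant times $\|z\|^m\|w\|^{\beta-m}$. For $\|z\|\le\|w\|/2$ this follows from Taylor's formula, and otherwise each term satisfies the bound separately. Now use dominated convergence.
\end{proof}

Derivatives of $V$ at such points are understood in this sense. The tangent cone $\Tan(M,x)$ of a set $M$ consists of all limits of $\lambda_j(x^{(j)}-x)$ with $\lambda_j>0$, $x^{(j)}\in M$ and $x^{(j)}\to x$. The following criterion is classical. The idea of combining it with \eqref{swap} comes from optimal transport, see \citet{MPW} and \citet{Pass}.

\begin{lemma}\label{cone}
Let $M\subset\R^n$.\\
a) If $\Tan(M,x)\ne\R^n$ for all $x\in M$, then $\dim M\le n-1$.\\
b) If for every $x\in M$ some $k$-dimensional subspace meets $\Tan(M,x)$ only in $0$, then $\dim M\le n-k$.
\end{lemma}

\begin{proof}
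By compactness, for each $x\in M$ there are an integer $j$ and a set $P$ such that
\[
\dist(x'-x,P)\ge\|x'-x\|/j\qquad\text{for all }x'\in M\text{ with }\|x'-x\|\le1/j.
\]
Here $P$ is a half-line in case a) and a $k$-dimensional subspace in case b), and we can take it to be generated by rational vectors. Split $M$ into countably many pieces of diameter at most $1/j$ on which $(P,j)$ is constant. Apply the inequality to both $(x,x')$ and $(x',x)$. It shows that on each piece the orthogonal projection onto $P^\perp$ has a Lipschitz inverse.
\end{proof}

\section{Arbitrary marginals}\label{S3}

Without constraints, interior points of the support are traditionally excluded through the sign of the Laplacian of the kernel \citep{Bj}. With given marginals we need an operator that annihilates all sums of univariate functions.

\begin{theorem}\label{general}
For arbitrary marginals with finite moments of order $\beta$ and every $n\ge8-2\beta$, we have $\dim\supp\mu\le n-1$. For each such $n$ and $\beta$ there are marginals for which equality holds.
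\end{theorem}

\begin{proof}
For $w\ne0$ put $u_i=w_i^2/\|w\|^2$. For $i\ne j$ we have
\[
\partial_i^2\partial_j^2\|w\|^\beta=\beta(\beta-2)\|w\|^{\beta-4}
\big(1+(\beta-4)(u_i+u_j)+(\beta-4)(\beta-6)u_iu_j\big).
\]
The sum over all ordered pairs $i\ne j$ is
\begin{equation}\label{fourth}
-\beta(2-\beta)\|w\|^{\beta-4}\Big((n-1)(n-8+2\beta)+(4-\beta)(6-\beta)\Big(1-\sum_iu_i^2\Big)\Big).
\end{equation}
This is negative if all coordinates of $w$ are nonzero.

We discard two sets. The first consists of the points $x$ for which some $x_i$ is an atom of the $i$-th marginal. It is a countable union of hyperplanes. The second consists of the points with $\int\|x-y\|^{\beta-4}\dd\mu(y)=\infty$. Its dimension is at most $4-\beta\le n-1$. Indeed, by Frostman's lemma it would otherwise carry a probability measure with bounded potential for the kernel $\|w\|^{\beta-4}$, contradicting Fubini's theorem.

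Let $x$ be one of the remaining points of $\supp\mu$. Lemma~\ref{taylor} applies with $m=4$, and by \eqref{fourth} there are $i\ne j$ with $\partial_i^2\partial_j^2V(x)<0$. Take $I=\{i\}$. The Taylor polynomial of the left side of \eqref{swap} consists of the monomials in the expansion of $V$ that contain $z_i$ and at least one other variable. It is therefore nonzero. Its lowest nonzero homogeneous part $R$ is nonnegative on $\Tan(\supp\mu,x)$.

But $R$ takes negative values. If it has degree two, it is odd in $z_i$. If it has degree three, it is odd in $z$. If it has degree four, then
\[
R(e_i+e_j)+R(e_i-e_j)=\tfrac12\,\partial_i^2\partial_j^2V(x)<0 .
\]
Thus Lemma~\ref{cone}~a) gives the bound.

By Theorem 1 of \citet{FM}, for $4-n\le\beta<2$ the uniform distribution on a suitable sphere minimizes $\frac12\E\|X-Y\|^2-\frac1\beta\E\|X-Y\|^\beta$ among all distributions. The first term depends only on the marginals. So this distribution is the maximizer for its own marginals.
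\end{proof}

\section{Uniform marginals and power sums}\label{S4}

In the rest of the paper all marginals are $U(-1,1)$. The map $x_i\mapsto(x_i+1)/2$ turns $\mathcal F$ into the set of copulas and multiplies $S$ by $2^{-\beta}$. By uniqueness, $\mu$ is invariant under sign changes of the coordinates. The letters $c$ and $C$ denote positive constants that depend only on $\beta$ and may change from line to line. We always assume that $n$ is sufficiently large in terms of $\beta$.

Let $1\le K\le c_0\sqrt n$ be an integer, where $c_0=c_0(\beta)>0$ is small. Define
\[
s(x)=\Big(\sum_{i=1}^nx_i^{2k}\Big)_{k=1}^K,\qquad s^*=\Big(\frac n{2k+1}\Big)_{k=1}^K .
\]
We compare $\mu$ with a distribution on which $s$ is constant. \citet{BRV} prove that for every $n\ge CK^2$ the unit sphere of $\R^3$ contains a $2K$-design with $n$ points. These are points $v_1,\dots,v_n$ over which every polynomial of degree at most $2K$ has the same average as over the sphere. Take independently a uniform point $U$ on the sphere, a uniform random permutation $\pi$, and fair signs $\xi_1,\dots,\xi_n$. Let $\nu$ be the distribution of $Y$, where
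\[
Y_i=\xi_i\langle v_{\pi(i)},U\rangle .
\]
Then $\nu\in\mathcal F$ by Archimedes' theorem, and $s(Y)=s^*$. Projecting spherical designs to obtain quadrature rules on an interval is a known device, see \citet{KoM}.

The next theorem says that $V_\nu$ is, up to a tiny error, a strictly concave function of the power sums.

\begin{theorem}\label{convex}
If $c_0$ is small enough, $n$ is large and $1\le K\le c_0\sqrt n$, there is a smooth function $\Phi:[0,2n]^K\to\R$ with the following properties.\\
a) $|V_\nu(x)+\Phi(s(x))|\le n^{1-K/2}$ for all $x\in[-1,1]^n$.\\
b) $\delta^\top\nabla^2\Phi\,\delta\ge n^{-7k}\delta_k^2$ everywhere, for all $\delta\in\R^K$ and $k\le K$.\\
c) The partial derivatives of $\Phi$ of orders one to three are bounded by $C$.
\end{theorem}

If the $Y_i$ were independent, $\E\prod_i\cosh(a_iY_i)$ would, for small $a_i$, be the exponential of a linear function of the power sums of the $a_i$. We retain this form by working in a Banach algebra, and then show that the dependence causes only a small relative error in the Hessian.

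\subsection{Joint moments}

For continuous functions $f_1,\dots,f_r$ on $[0,1]$, with $r\le K$, define
\[
\Lambda(f_1,\dots,f_r)=\frac{(n-r)!}{n!}\sum_{\sigma}\operatorname{sgn}(\sigma)
\prod_{\text{cycles }Z\text{ of }\sigma}\Big(n\int_0^1\prod_{i\in Z}f_i(y)\dd y\Big),
\]
where $\sigma$ runs over the permutations of $\{1,\dots,r\}$. If the $f_i$ are even polynomials whose degrees sum to at most $2K$, then
\begin{equation}\label{moments}
\E\big(f_1(Y_1)\cdots f_r(Y_r)\big)=\Lambda(f_1,\dots,f_r).
\end{equation}
To see this, average over distinct indices $j_1,\dots,j_r$, write the indicator that they are distinct as $\det(1_{[j_a=j_b]})_{a,b}$, and use $s(Y)=s^*$.

Centring makes such expressions small, as in the treatment of permanents by \citet{HNW}. If all $f_i$ have integral zero, only permutations without fixed points contribute. Let $d_r$ be the sum of $n^{\#\text{cycles}}$ over these. The exponential formula gives
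\[
\sum_{r\ge0}d_r\frac{u^r}{r!}=\exp\Big(n\sum_{j\ge2}\frac{u^j}j\Big)\le e^{nu^2},\qquad0\le u\le\tfrac12 .
\]
Taking $u=\sqrt{r/n}$ we get $d_r\le e^r(rn)^{r/2}$. Since $n!/(n-r)!\ge(3n/4)^r$, it follows that
\begin{equation}\label{centred}
|\Lambda(f_1,\dots,f_r)|\le(16r/n)^{r/2}\prod_i\|f_i\|_\infty .
\end{equation}

Let $\A_0=\mathbb C$, and let $\A_1$ be the space of continuous complex functions on $[0,1]$ with integral zero. Let $\A_r$ be the completed $r$-th symmetric tensor power of $\A_1$. The norm $|\omega|$ of a finite sum of tensors is the infimum of $\sum\prod_i\|f_i\|_\infty$ over its representations $\omega=\sum f_1\odot\dots\odot f_r$. Setting products of degree above $K$ equal to zero makes $\A=\A_0\oplus\dots\oplus\A_K$ a commutative Banach algebra with norm $|\omega|=\sum_r|\omega_r|$. All products of elements of $\A$ below are taken in this algebra.

The forms $\Lambda$ define a linear functional $L$ on $\A$ with $L(1)=1$. Put
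\[
|\omega|_*=|\omega_0|+\sum_{r=1}^K(48r/n)^{r/2}|\omega_r|\le|\omega| .
\]
Since $r^r\le3^rr_1^{r_1}r_2^{r_2}r_3^{r_3}$ for $r=r_1+r_2+r_3$, inequality \eqref{centred} implies
\begin{equation}\label{triple}
|L(\omega\omega'\omega'')|\le|\omega|_*\,|\omega'|_*\,|\omega''|_* .
\end{equation}

Let $\phi(a)=\sinh(a)/a$ and $B_a(y)=\cosh(ay)/\phi(a)-1$, so that $B_a\in\A_1$. For $|a|<\pi$ define
\[
\ell(a)=\log\phi(a)+\sum_{r=1}^K\frac{(-1)^{r-1}}rB_a^r=\sum_{k\ge1}\ell_ka^{2k}\in\A .
\]
For $|a|\le1$ the power series give $|\phi(a)-1|\le0.18$ and $\|B_a\|_\infty\le e^{-1}/0.82<1/2$. Hence $|\ell(a)|\le1$ there, and $|\ell_k|\le1$. For $s\in\R^K$ put $H_t(s)=\sum_{k\le K}\ell_k(2t)^{2k}s_k$. Then
\begin{equation}\label{Hbound}
|H_t(s)|\le12n|t|^2\qquad\text{for }s\in[0,2n]^K,\ t\in\mathbb C,\ |t|\le1/4 .
\end{equation}

\begin{lemma}\label{match}
For fixed $x\in[-1,1]^n$ we have, as $t\to0$,
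\[
\E\prod_{i=1}^n\cosh(2tx_iY_i)=L\big(e^{H_t(s(x))}\big)+O(t^{2K+2}).
\]
\end{lemma}

\begin{proof}
Write $\iota(f)=\int_0^1f+(f-\int_0^1f)\in\A_0\oplus\A_1$. Then $e^{\ell(a)}=\phi(a)(1+B_a)=\iota(\cosh(a\,\cdot))$. Therefore
\[
e^{H_t(s(x))}=\prod_i\iota(\cosh(2tx_i\,\cdot))+O(t^{2K+2}).
\]
The terms of order at most $2K$ involve products $\prod_i\iota(y^{2k_i})$ with $\sum_ik_i\le K$. At most $K$ factors differ from $1$. Splitting each into its mean and its centred part, and using \eqref{moments}, we see that $L$ maps such a product to $\E\prod_iY_i^{2k_i}$.
\end{proof}

\subsection{Two inequalities for polynomials}

Put $\gamma=\beta/2$, $D=2K$ and $\rho(z)=|z|+|1-z|$. For $b>0$ let
\[
\|h\|_{(b)}^2=\int_0^\infty|h(t)|^2e^{-bt}t^{-1-\gamma}\dd t .
\]

\begin{lemma}\label{dilation}
If $h$ is a polynomial of degree at most $D$ with $h(0)=0$, then
\[
\|h(z\,\cdot)\|_{(b)}\le|z|^{\gamma/2}\rho(z)^D\|h\|_{(b)}\qquad\text{for all }z\in\mathbb C .
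\]
\end{lemma}

\begin{proof}
By scaling we may take $b=1$. For $z\in[0,1]$ the claim follows by substitution. The polynomials $p_m(t)=t\,{}_1F_1(1-m;2-\gamma;t)$, $1\le m\le D$, are $t$ times Laguerre polynomials and form an orthogonal basis. Comparing coefficients gives the classical multiplication formula
\[
p_m(zt)=\sum_{j=1}^m\binom{m-1}{j-1}z^j(1-z)^{m-j}p_j(t).
\]
With $u=|z|/\rho(z)\in[0,1]$ we have $|z^j(1-z)^{m-j}|=\rho(z)^mu^j(1-u)^{m-j}$. So, in the normalized basis, the matrix of the dilation by $z$ is dominated entrywise by $\rho(z)^D$ times the nonnegative matrix of the dilation by $u$. The latter has norm at most $u^{\gamma/2}\le|z|^{\gamma/2}$.
\end{proof}

For $\delta\in\R^K$ decompose
\[
-t\delta_1+H_t(\delta)=h(t)+\sum_{r=1}^Kg_r(t),\qquad h(t)\in\A_0,\quad g_r(t)\in\A_r,
\]
and put $g(t)=|\sum_rg_r(t)|_*$. The product formula for $\sinh$ shows that
\begin{equation}\label{hdef}
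h(t)=-t\delta_1+\sum_{k=1}^K(-1)^{k-1}\frac{\zeta(2k)}k\Big(\frac{2t}\pi\Big)^{2k}\delta_k .
\end{equation}

\begin{lemma}\label{relative}
If $c_0$ is small enough, then $\|g\|_{(b)}\le\frac1{10}\|h\|_{(b)}$ for all $\delta\in\R^K$ and $b>0$.
\end{lemma}

\begin{proof}
We may assume $\|h\|_{(b)}=1$. We first estimate the polynomial
\[
G(t)=\sum_{k=1}^K(-1)^k(2t/\pi)^{2k}\delta_k ,
\]
and then express each $g_r$ through $G$.

Consider the vector-valued polynomial $F(z)=h(z\,\cdot)$. Lemma~\ref{dilation} and Cauchy's estimate on discs of radius $1/D$ give
\[
\|F'(z)\|_{(b)}\le CD(|z|+1/D)^{\gamma/2}\rho(z)^D .
\]
It follows that $\|F'(z)-F'(0)\|_{(b)}\le CD|z|^{\gamma/2}\rho(z)^D$. For $|z|\ge1/D$ this is immediate, and for $|z|<1/D$ it follows from the Schwarz lemma.

Let $u(t)=t(h'(t)-h'(0))$, so that $u(z\,\cdot)=z(F'(z)-F'(0))$. By \eqref{hdef} and M\"obius inversion, $G(t)=-\frac12\sum_{j\ge1}\chi_ju(t/j)$, where $\chi_j\in\{-1,0,1\}$ is the M\"obius function. As $\rho$ is convex and minimal at $0$, we have $\rho(z/j)\le\rho(z)$. Since $\sum_jj^{-1-\gamma/2}<\infty$, we obtain
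\begin{equation}\label{Gbound}
\|G(z\,\cdot)\|_{(b)}\le CD|z|^{1+\gamma/2}\rho(z)^D .
\end{equation}

For $r=1$ we use the Fourier series
\[
B_a(y)=2\sum_{j\ge1}(-1)^j\frac{a^2}{a^2+\pi^2j^2}\cos(\pi jy).
\]
It gives $g_1(t)=2\sum_j(-1)^{j+1}G(t/j)\cos(\pi j\,\cdot)$. Hence $\|g_1\|_{(b)}\le CD$ by \eqref{Gbound}.

For $r\ge2$, comparing Laurent coefficients in $|z|>1$ gives
\[
g_r(t)=\frac{(-1)^{r-1}}{2\pi\mathrm i\,r}\oint B_{\mathrm i\pi/z}^r\,G(zt)\,\frac{\mathrm dz}z .
\]
All singularities lie in $[-1,1]$. We integrate over the curve of points at distance $\varepsilon=r/D\le1/2$ from this interval. On this curve, \eqref{Gbound} and the evenness of $G$ give $\|G(z\,\cdot)\|_{(b)}\le CDe^{2r}|z|$.

With $w=\pi/z$ we have $B_{\mathrm iw}(y)=w\cos(wy)/\sin w-1$ and $|w|>2$. We use
\[
|\sin w|\ge c\,e^{|\operatorname{Im}w|}\min\{1,\dist(w,\pi\mathbb Z)\}
\]
and $|w-\pi j|=|w||jz-1|$ to find
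\[
\|B_{\mathrm i\pi/z}\|_\infty\le C\Big(\frac1{|z|}+\max_{j\in\mathbb Z\setminus\{0\}}\frac1{|j|\,|z-1/j|}\Big)\le\frac C\varepsilon .
\]
Moreover $\oint|z-v|^{-2}|\mathrm dz|\le C/\varepsilon$ for every $v\in[-1,1]$. Bounding the square of the maximum by the sum of the squares, we get $\oint\|B_{\mathrm i\pi/z}\|_\infty^2|\mathrm dz|\le C/\varepsilon$. The integral of the $r$-th power is thus at most $(C/\varepsilon)^{r-1}$. Minkowski's inequality now yields $\|g_r\|_{(b)}\le(CD/r)^r$.

Altogether,
\[
\|g\|_{(b)}\le\sum_{r=1}^K(48r/n)^{r/2}(CD/r)^r\le\sum_{r\ge1}(Cc_0)^r\le\frac1{10}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{convex}}

With $\kappa=\gamma/\Gamma(1-\gamma)$ we have $\|w\|^\beta=\kappa\int_0^\infty(1-e^{-t\|w\|^2})t^{-1-\gamma}\dd t$. Put $t_0=1/144$ and $b=n/3+s_1$, so that $12nt^2\le bt/4$ for $0\le t\le t_0$. Define the real function
\[
\Phi(s)=\kappa\int_0^{t_0}\Big(e^{-bt}L\big(e^{H_t(s)}\big)-1\Big)t^{-1-\gamma}\dd t-\frac\kappa\gamma\,t_0^{-\gamma}.
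\]
Each differentiation with respect to an $s_k$ produces a factor of norm at most $2t$. Together with \eqref{Hbound} this proves c).

For a), take $s=s(x)$ and let $\psi(t)=\E\prod_i\cosh(2tx_iY_i)$, so that $|\psi(t)|\le e^{2n|t|^2}$. By sign symmetry and $\|Y\|^2=n/3$, we have $\E e^{-t\|x-Y\|^2}=e^{-bt}\psi(t)$. This function decreases in $t$, and so it is at most $e^{-nt_0/4}$ for $t\ge t_0$.

The function $\Delta(t)=\psi(t)-L(e^{H_t(s)})$ is holomorphic and satisfies $|\Delta(t)|\le2e^{12n|t|^2}$ for $|t|\le1/4$. Therefore
\[
|\Delta(t)|\le2e^{12K+12nt^2}(nt^2/K)^{K+1},\qquad0\le t\le t_0 .
\]
For $t\ge\sqrt{K/n}$ this is clear, and for smaller $t$ it follows from Lemma~\ref{match} and the Schwarz lemma. Integrating against $e^{-bt}t^{-1-\gamma}$ gives
\[
|V_\nu(x)+\Phi(s(x))|\le n^\gamma(CK/n)^{K+1}+Ce^{-nt_0/4}.
\]
This implies a) if $Cc_0\le1$.

For b), we have
\[
\delta^\top\nabla^2\Phi(s)\,\delta=\kappa\int_0^{t_0}L\Big(\big(h+{\textstyle\sum_r}g_r\big)^2e^{H_t(s)}\Big)e^{-bt}t^{-1-\gamma}\dd t .
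\]
By \eqref{triple} and \eqref{Hbound}, the value of $L$ differs from $h^2$ by at most
\[
2|h|g+g^2+(|h|+g)^2\big(e^{12nt^2}-1\big).
\]
By Lemma~\ref{relative}, the first two terms contribute at most $0.21\|h\|_{(b)}^2$ to the integral. On $t\le t_1=1/(10\sqrt n)$ the third contributes at most $0.16\|h\|_{(b)}^2$.

It remains to bound the third term on $[t_1,t_0]$ and the missing integral of $h^2$ over $[t_0,\infty)$. Lemma~\ref{dilation} with $z=2$ gives $\|h\|_{(b/2)}\le3^D\|h\|_{(b)}$. Using Lemma~\ref{relative} for $b/2$, the two contributions together are at most
\[
3e^{-bt_1/4}\|h\|_{(b/2)}^2\le3e^{-\sqrt n/120}\,81^K\|h\|_{(b)}^2\le0.1\|h\|_{(b)}^2
\]
if $c_0\le1/1000$. Hence $\delta^\top\nabla^2\Phi\,\delta\ge\frac\kappa2\|h\|_{(b)}^2$.

Finally, let $h_{2k}$ be the coefficient of $t^{2k}$ in $h$. Cauchy's formula for $z\mapsto h(z\,\cdot)$ on $|z|=1/D$ and Lemma~\ref{dilation} give
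\[
|h_{2k}|\,\|t^{2k}\|_{(b)}\le e^2D^{2k}\|h\|_{(b)} .
\]
Here $\|t^{2k}\|_{(b)}^2=\Gamma(4k-\gamma)b^{\gamma-4k}\ge(3n)^{-4k}$. By \eqref{hdef} we get $\delta_k^2\le(CKn)^{4k}\,\delta^\top\nabla^2\Phi\,\delta$, and $(CKn)^4\le n^7$ for large $n$. \qed

\section{Support points as quadrature rules}\label{S5}

Now let $K=\lfloor c_1\sqrt n\rfloor$, where $c_1\in(0,c_0]$ is any constant depending only on $\beta$. We call a quantity \emph{negligible} if its size is at most $n^{-c\sqrt n}$ for some $c>0$ and all large $n$, uniformly in the points concerned. Negligible quantities remain so after multiplication by $C^{\sqrt n}$. We will use the standard fact that the absolute values of the coefficients of a polynomial $q$ of degree $d$ sum to at most $C^d\|q\|_\infty$, where the supremum is taken over $[-1,1]$.

Define
\[
Q(x)=\Phi(s(x))-\Phi(s^*)-\nabla\Phi(s^*)^\top(s(x)-s^*).
\]
By Theorem~\ref{convex}~b), whenever $s(x)\in[0,2n]^K$ we have
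\begin{equation}\label{Qlower}
Q(x)\ge\tfrac12n^{-7k}\big(s_k(x)-s_k^*\big)^2,\qquad k\le K .
\end{equation}

\begin{lemma}\label{close}
There are a sum $A(x)=\sum_iA_i(x_i)$ of univariate polynomials and a negligible $\eta>0$ such that $W=A-V$ satisfies
\[
|W-Q|\le\eta\ \text{ on }[-1,1]^n,\qquad\int Q\dd\mu\le\eta .
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{convex}~a), $V_\nu+Q$ is within $n^{1-K/2}$ of a sum of univariate polynomials. Such a sum has the same integral under $\mu$ and $\nu$, and $Q=0$ holds $\nu$-almost surely. Hence \eqref{quad} gives
\[
0\le S(\mu,\mu)-S(\nu,\nu)\le4n^{1-K/2}-2\int Q\dd\mu-\mathcal E(\mu,\nu).
\]
So $\int Q\dd\mu$ and $\mathcal E(\mu,\nu)$ are negligible. For the point mass $\delta_x$ at a point of the cube, the Cauchy--Schwarz inequality gives $S(\delta_x-\nu,\mu-\nu)^2\le8n\,\mathcal E(\mu,\nu)$. Thus $V-V_\nu$ is constant on the cube up to a negligible error, and we absorb the constant in $A$.
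\end{proof}

Lemma~\ref{close} controls $Q$ on average. The next theorem concerns every point of the support. Its second part is a version of the obstruction to equal-weight quadrature found by \citet{Be}.

\begin{theorem}\label{quadrature}
Let the marginals be $U(-1,1)$.\\
a) There is $a=a(\beta)>0$ such that for all large $n$, every $x\in\supp\mu$ and every even polynomial $q$ of degree at most $a\sqrt n$,
\begin{equation}\label{rule}
\Big|\frac1n\sum_{i=1}^nq(x_i)-\int_0^1q(y)\dd y\Big|\le n^{-a\sqrt n}\|q\|_\infty .
\end{equation}
b) For every distribution in $\mathcal F$ there are a point $x$ of its support and an even polynomial $q\ne0$ of degree $4\lceil\sqrt n\rceil$ for which the left side of \eqref{rule} is at least $\|q\|_\infty/(2n)$.
\end{theorem}

\begin{proof}
a) Take $c_1=c_0$. By Lemma~\ref{opt}, $\mu$ minimizes the integral of the continuous function $W$ over $\mathcal F$. By duality for marginal problems on compact spaces \citep{Ke}, there are continuous functions $f_i$ with $\sum_if_i(x_i)\le W(x)$ on the cube, and with equality on $\supp\mu$.

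Put $m=\lceil\eta^{-1/3}\rceil$, and call $z\in\supp\mu$ \emph{good} if $Q(z)\le m\eta$. Divide $[-1,1]$ into $m$ equal intervals. Each has marginal probability $1/m$. So, for every $i$, each interval contains the $i$-th coordinate of a good point.

Let $z$ be good, $|\tau|\le4/m$ and $z_i+\tau\in[-1,1]$. The point $z-\tau e_i$ may leave the cube, but its power sums stay in $[0,2n]$, so $Q(z-\tau e_i)\ge0$. By Theorem~\ref{convex}~c),
\[
Q(z+\tau e_i)+Q(z-\tau e_i)\le2Q(z)+n^C\tau^2 .
\]
Therefore
\[
f_i(z_i+\tau)-f_i(z_i)\le W(z+\tau e_i)-W(z)\le Q(z)+n^C\tau^2+2\eta\le n^C/m^2 .
\]
Fix a good point $z^0$. We can pass from $z_i^0$ to any $y\in[-1,1]$ in at most $m$ such steps, moving through $i$-th coordinates of good points in adjacent intervals. Hence $f_i(y)\le f_i(z_i^0)+n^C/m$. Summing over $i$ gives $W(x)\le W(z^0)+n^C/m$ on $\supp\mu$.

It follows that $Q\le n^{-c\sqrt n}$ on $\supp\mu$. By \eqref{Qlower}, $s_k(x)-s_k^*$ is negligible for $k\le\min\{K,c\sqrt n/14\}$. The bound on the coefficients of $q$ now gives \eqref{rule}.

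b) The support contains a point with $x_1=1$. Let $m=\lceil\sqrt n\rceil$ and $M=(m+1)(2m+1)\ge2n$. With the Legendre polynomials $P_j$, put
\[
q=M^{-2}\Big(\sum_{j=0}^m(4j+1)P_{2j}\Big)^2 .
\]
Then $q\ge0$, $\|q\|_\infty=q(1)=1$ and $\int_0^1q=1/M$, which proves the claim.
\end{proof}

By Jackson's theorem, $|y|^p$ can be approximated on $[-1,1]$ by even polynomials of degree at most $d$ with error $O(d^{-p})$. So the maximizer lies close to an $L_p$-sphere for every $p\ge2$ at once.

\begin{corollary}
For uniform marginals and fixed $\beta\in(0,2)$ and $p\ge2$,
\[
\max_{x\in\supp\mu}\Big|\,\|x\|_p^p-\frac n{p+1}\Big|\to0\qquad\text{as }n\to\infty .
\]
\end{corollary}

For comparison, $\|X\|_p^p$ has fluctuations of order $\sqrt n$ under independence.

\section{The dimension of the optimal copula}\label{S6}

A set on which many equations hold approximately can still have full dimension. We now show that here the dimension does drop.

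\begin{theorem}\label{main}
For every $\beta\in(0,2)$ there are $c>0$ and $n_0$ with the following property. For uniform marginals and $n\ge n_0$ there is a Borel set $E$ such that
\[
\dim(\supp\mu\setminus E)\le n-c\sqrt n .
\]
If $\beta>1$, then $E$ is empty. If $\beta\le1$, then $\mu(E)\le n^{-c\sqrt n}$, and $E$ can be covered by balls whose radii satisfy $\sum_jr_j^2\le e^{-cn}$.
\end{theorem}

For the proof we use $\Phi$, $Q$, $A$ and $W$ as above, now with a sufficiently small $c_1\le\min\{c_0,a/4\}$. Then \eqref{rule} applies up to degree $4K$. Let $J=J(x)$ be the $K\times n$ Jacobian matrix of $s$. The singularity of the kernel enters through
\[
N(x)=\int_{\|x-y\|<1/2}\|x-y\|^{\beta-2}\dd\mu(y).
\]
If $N(x)<\infty$, let $\mathcal N(x)$ be the integral over the same ball, with $w=x-y$, of the matrix
\begin{equation}\label{hess}
\nabla^2\|w\|^\beta=\beta\|w\|^{\beta-2}\Big(\mathrm{Id}-(2-\beta)\frac{ww^\top}{\|w\|^2}\Big).
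\end{equation}
Then $\|\mathcal N(x)\|\le2N(x)$.

\subsection{Derivatives on the support}

\begin{lemma}\label{deriv}
a) Every ball of radius $r\le1$ has $\mu$-measure at most $Ce^{-n/16}r$.\\
b) We have $W\in C^1(\R^n)$, and $\nabla W$ is negligible on $\supp\mu$.\\
c) If $x\in\supp\mu$ and $N(x)<\infty$, then up to a negligible error
\begin{equation}\label{hessW}
\nabla^2W(x)=J^\top\nabla^2\Phi(s(x))\,J-\mathcal N(x).
\end{equation}
\end{lemma}

\begin{proof}
Let $X\sim\mu$. Theorem~\ref{quadrature} gives $\|X\|^2\ge n/4$. For $r\le1$,
\[
1_{[\|X-x\|\le r]}\le e\,1_{[|X_1-x_1|\le r]}\prod_{i\ge2}e^{-(X_i-x_i)^2}.
\]
Averaging the $i$-th factor over the sign of $X_i$ gives at most $(1+e^{-X_i^2})/2\le e^{-X_i^2/4}$. As $X_1$ is uniform, a) follows.

Split the kernel using a smooth radial cutoff that equals $1$ for $\|w\|\le1/2$ and $0$ for $\|w\|\ge1$. This gives $V=V_0+V_1$, where $V_1$ comes from the part near zero. The function $V_0$ is smooth, with second and third partial derivatives bounded by $C$. By a), the gradient of the kernel of $V_1$ is uniformly integrable. Thus $V_1\in C^1$, and $V_1$ and $\nabla V_1$ are negligible. Also $\nabla^2V_1(x)-\mathcal N(x)$ is negligible where $N(x)<\infty$.

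By Lemma~\ref{close}, the function $A-V_0-Q$ is bounded on the cube by a negligible $\eta'>0$. Its second and third partial derivatives are at most $n^C$ by Theorem~\ref{convex}~c). One-sided difference quotients with step $(\eta')^{1/3}$ show that its first and second derivatives are negligible as well.

On $\supp\mu$ the vector $s(x)-s^*$ is negligible by Theorem~\ref{quadrature}, and hence so is $\nabla\Phi(s(x))-\nabla\Phi(s^*)$. By the chain rule, $\nabla Q$ and $\nabla^2Q-J^\top\nabla^2\Phi\,J$ are negligible there. This proves b) and c).
\end{proof}

The construction in the second part of the next lemma follows \citet{SCPW}.

\begin{lemma}\label{linear}
Let $x\in\supp\mu$.\\
a) There is a set $I$ such that both column submatrices $J_I$ and $J_{I^c}$ have right inverses of norm at most $C^K$.\\
b) There is a correlation matrix $\Sigma(x)$, continuous in $x$, with $J\Sigma=0$ and $\|\Sigma\|\le2$.
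\end{lemma}

\begin{proof}
The row space of $J$ consists of the vectors $(q(x_i))_i$, where $q$ is an odd polynomial of degree less than $2K$. Normalize $\int_0^1q^2=1$. The Legendre expansion gives $\|q\|_\infty^2\le4K^2$. Markov's inequality in $L_2$ \citep{HST} gives $\int_0^1(q')^2\le CK^4$. By \eqref{rule} we have $\sum_iq(x_i)^2\ge n/2$.

a) Order the $|x_i|$ increasingly and let $I$ consist of every second index. Then, for small $c_1$,
\[
\Big|\sum_{i\in I}q(x_i)^2-\sum_{i\notin I}q(x_i)^2\Big|\le\|q\|_\infty^2+\int_0^1|(q^2)'|\le CK^2\le n/4 .
\]
So both sums are at least $n/8$. The coefficients of $q$ are at most $C^K$. Hence the smallest singular values of $J_I^\top$ and $J_{I^c}^\top$ are at least $C^{-K}$.

b) Let $\Pi$ be the orthogonal projection onto the kernel of $J$. Then
\[
1-\Pi_{ii}=\max_q\frac{q(x_i)^2}{\sum_jq(x_j)^2}\le\frac{8K^2}n\le\frac1{10}.
\]
Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, the matrix $(\Pi_{ij}^2)$ differs from the identity by at most $3/10$ in the maximum row sum norm. The system $\sum_j\Pi_{ij}^2w_j=1$, $1\le i\le n$, therefore has a unique solution, and $|w_j-1|\le3/7$. Take $\Sigma=\Pi\operatorname{diag}(w)\Pi$.
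\end{proof}

\subsection{The singular part of the Hessian}

For $\beta>1$, Lemma~\ref{deriv}~a) gives $N\le Ce^{-n/16}$ everywhere. To cover all $\beta$, we perturb $\mu$ by a noise that preserves the marginals exactly and the power sums to first order.

\begin{lemma}\label{near}
The integral $\int N\dd\mu$ is negligible.
\end{lemma}

\begin{proof}
Let $X\sim\mu$ and, given $X$, let $Z$ be centred normal with covariance matrix $\Sigma(X)$. For $\tau>0$, obtain $X'$ from $X+\tau Z$ by reflecting each coordinate repeatedly at $\pm1$ into $[-1,1]$. Each $Z_i$ is standard normal and independent of $X$, so $X_i'$ is uniform. Lemma~\ref{opt} gives $\E W(X')\ge\E W(X)$.

We have $|X_i'-X_i-\tau Z_i|\le2(|X_i+\tau Z_i|-1)_+$, which has expectation at most $C\tau^2$. Also $\nabla W$ is continuous and grows at most polynomially. For fixed $n$, the event $\|Z\|>\tau^{-1/2}$ therefore contributes $o(\tau^2)$, and we get
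\[
\limsup_{\tau\to0}\tau^{-2}\E|W(X')-W(X+\tau Z)|\le Cn\max_{\supp\mu}\|\nabla W\|=:\eta''.
\]
This is negligible by Lemma~\ref{deriv}~b). As $W=A-V$, it follows that
\begin{equation}\label{upper}
\limsup_{\tau\to0}\tau^{-2}\E\big(V(X+\tau Z)-V(X)\big)\le\tfrac12\E\tr\big(\Sigma\nabla^2A(X)\big)+\eta''.
\end{equation}

Since $\tr\Sigma=n$ and $\|\Sigma\|\le2$, formula \eqref{hess} gives
\begin{equation}\label{sub}
\tr\big(\Sigma\nabla^2\|w\|^\beta\big)\ge\beta(n-4)\|w\|^{\beta-2}.
\end{equation}
The corresponding trace for $(\|w\|^2+\varepsilon)^{\beta/2}$ is also nonnegative. By the heat equation and $\varepsilon\to0$, the quantity $\tau^{-2}(\E\|w+\tau Z\|^\beta-\|w\|^\beta)$ is thus nonnegative for fixed $w$ and $\Sigma$. For $w\ne0$ it tends to half the left side of \eqref{sub}.

As $\mu$ has no atoms, we can apply Fatou's lemma in \eqref{upper}. It shows that $\E N(X)<\infty$ and $\E\tr(\Sigma\nabla^2W(X))\ge-2\eta''$. By \eqref{hessW} and $J\Sigma=0$, the expectation $\E\tr(\Sigma\mathcal N(X))$ is bounded above by a negligible quantity. By \eqref{sub} it is at least $\beta(n-4)\E N(X)$.
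\end{proof}

\subsection{Proof of Theorem \ref{main}}

By Lemma~\ref{near} we can choose $\theta=n^{-c\sqrt n}$ with $\int N\dd\mu\le\theta^2$. Put
\[
E=\{x\in\supp\mu:N(x)>\theta\}.
\]
Then $\mu(E)\le\theta$. For $\beta>1$ the set $E$ is empty, because $N\le Ce^{-n/16}\le\theta$.

Let $x\in\supp\mu\setminus E$ and choose $I$ as in Lemma~\ref{linear}~a). Let $T$ be the block of $\nabla^2W(x)$ with rows in $I$ and columns in $I^c$. Since $\mathcal N(x)$ is negligible, \eqref{hessW} shows that $T=J_I^\top\nabla^2\Phi\,J_{I^c}$ up to a negligible error. With the right inverses $R_I$ and $R_{I^c}$ we obtain
\[
\|R_I^\top TR_{I^c}-\nabla^2\Phi(s(x))\|\le n^{-c_2\sqrt n}
\]
for some $c_2\in(0,c_1)$. By Theorem~\ref{convex}~b), the upper left $k\times k$ block of $\nabla^2\Phi$ has smallest eigenvalue at least $n^{-7k}/k$. For $k=\lfloor c_2\sqrt n/8\rfloor$ this exceeds the error. Hence $T$ has rank at least $k$.

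Consequently the quadratic form
\[
z\mapsto\sum_{i\in I,\ j\notin I}T_{ij}z_iz_j
\]
is positive definite on a $k$-dimensional subspace. On the other hand, $T_{ij}=-\partial_i\partial_jV(x)$, because the Hessian of $A$ is diagonal. So \eqref{swap} and Lemma~\ref{taylor} with $m=2$ show that this form is nonpositive on $\Tan(\supp\mu,x)$. Lemma~\ref{cone}~b) gives $\dim(\supp\mu\setminus E)\le n-k$.

It remains to cover $E$. Put $\lambda=e^{\gamma n/32}$, and suppose that $\mu(B(x,r))\le\lambda r^2$ for all $r\le1$. Taking the geometric mean with Lemma~\ref{deriv}~a), with weights $1-\gamma$ and $\gamma$, gives $\mu(B(x,r))\le Cr^{2-\gamma}/\lambda$. Thus $N(x)\le C/\lambda\le\theta$. Each point of $E$ is therefore the centre of a ball with $r\le1$ and $\mu(B(x,r))>\lambda r^2$. Vitali's covering lemma yields a cover of $E$ with $\sum_jr_j^2\le25/\lambda$. \qed

\medskip
In particular, for every fixed $\beta$ and large $n$, the optimal copula has no density, either on $\R^n$ or with respect to surface measure on the sphere of any norm. We do not know whether $E$ can be taken empty for $\beta\le1$. While the order $\sqrt n$ is sharp in Theorem~\ref{quadrature}, the true codimension in Theorem~\ref{main} may be larger.

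\end{document}
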